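# Optimal size of positive random feature maps for the softmax kernel under relative moment error

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention replaces the softmax kernel $\exp(x^\top y)$ by an inner product of positive random features. On a high-dimensional ball of radius $R$, the features in current use have worst-case relative variance $e^{(4-o(1))R^2}$, and they have been optimized only within parametric families. We construct exactly unbiased positive features with relative variance $R^{O(1)}e^{2R^2}$, and this exponent is optimal. More generally, for $1<p\le4$ and $d\ge R^4$, we determine up to a polynomial factor in $R$ how many positive features are needed for a small relative error in $L^p$. The answer is $e^{V(p)R^2}$, where

$$V(p)=p+\frac{p(2-p)}{(1+\sqrt p)^2}\quad(p\le2),\qquad V(p)=2+\frac{p-2}{(1+\sqrt p)^2}\quad(p\ge2).$$

The lower bounds allow bias and arbitrary dependence between features. They follow from two inequalities that compare Gaussian correlations at three noise levels.

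**Keywords:** positive random features, linear attention, softmax kernel, minimax relative error, hypercontractivity

## 1. Introduction

Attention can be computed in time linear in the sequence length once its kernel is written as an inner product of finite feature vectors [1]. Trigonometric random features [2] give such a representation on average, but their negative values make the normalization of attention unstable. Positive exponential features, known as FAVOR+, were introduced in [3] for this reason. Their variance was then minimized over a family with a scalar quadratic term [4], and over families with matrix parameters fitted to the data [5]. Coupled projections [6] and importance sampling [7] give further reductions.

The number of features sets the memory of a linear attention layer. Since attention weights are ratios of kernel values, this number is governed by relative error. The worst-case relative mean-square error was proposed as a criterion in [8]. It is of order $e^{4R^2}$ per feature for both trigonometric and exponential features, and the hybrids that reduce it in [8] give up positivity. The variance formula of [4] shows that its optimized positive features still give $e^{(4-o(1))R^2}$ when $d/R^2\to\infty$. To our knowledge, the optimum over all positive features has remained open, including whether positivity forces the exponent 4.

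Less is known about lower bounds. A minimax rate proportional to $e^{2R^2}$ for the *absolute* mean-square error of signed features was obtained in [9], where it is attained by trigonometric features. An exponential lower bound for nonnegative kernel attention on a Boolean task appears in [10]. Neither determines the best relative error of positive features. This paper finds the optimal exponent for every moment of order $1<p\le4$. For the variance it is 2 in place of 4, and for the fourth moment it is $20/9$ in place of the exponent 8 of FAVOR+. We construct unbiased features, bound their moments, and prove matching lower bounds for arbitrary positive feature maps.

## 2. Positive random features

### 2.1. Problem formulation

Let $\mathcal B$ be the centered ball of radius $R\ge1$ in $\mathbb R^d$, and put $\lambda=R^2$. A *positive feature map of size $m$* is a pair of jointly measurable random functions $\Phi,\Psi:\mathcal B\to[0,\infty)^m$. As in [4, 5, 8], queries and keys may use different maps. For $p>1$, the error is

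$$\mathrm{err}_p=\sup_{x,y\in\mathcal B}\Big(E\,\big|\Phi(x)^\top\Psi(y)\,e^{-x^\top y}-1\big|^p\Big)^{1/p}.$$

For $0<\varepsilon\le1/2$, let $m_p(d,R,\varepsilon)$ be the least size for which $\mathrm{err}_p\le\varepsilon$ is possible. Throughout, $C$ denotes a positive constant that depends only on $p$ and may change from line to line.

The usual design averages independent copies of a scalar pair $F,G\ge0$ that is *unbiased*, meaning that $U=F(x)G(y)e^{-x^\top y}$ has mean 1 for all $x,y\in\mathcal B$. Define

$$M_p=\sup_{x,y\in\mathcal B}\,(E\,U^p)^{1/(p-1)}.$$

Thus $M_2-1$ is the worst-case relative variance. The inequalities of von Bahr–Esseen [11] and Rosenthal [12] state that independent centered variables satisfy

$$E\Big|\sum_i\zeta_i\Big|^p\le C\sum_iE|\zeta_i|^p+C\,\mathbf 1_{p>2}\Big(\sum_iE\zeta_i^2\Big)^{p/2}.$$

For $p>2$, Hölder's inequality gives $EU^2\le M_p$. An average of $m$ copies therefore has $\mathrm{err}_p^p\le C(M_p/m)^{p-1}+C\mathbf 1_{p>2}(M_p/m)^{p/2}$, so that

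$$m_p(d,R,\varepsilon)\le C\,M_p\,\varepsilon^{-\max\{2,\,p/(p-1)\}}.\tag{1}$$

Conversely, such an average needs $m\ge M_p/C$, because $(\sum U_i)^p\ge\sum U_i^p$.

For FAVOR+, $F(x)=G(x)=\exp(\xi^\top x-\|x\|^2/2)$ with $\xi$ standard Gaussian. Then $EU^p=\exp(p(p-1)\|x+y\|^2/2)$, and $M_p=e^{2p\lambda}$.

### 2.2. Optimal exponent

Put $r=\sqrt p$ and $\kappa=1/(1+r)$, so that $1-\kappa=r\kappa$ and $r-1=(p-1)\kappa$. The exponent that replaces $2p$ has the following equivalent forms:

$$V(p)=\begin{cases}p+p(2-p)\kappa^2=p\kappa^2(2r+3)=2r(1-\kappa)+(1-\kappa)^2,&1<p\le2,\\[2pt] 2+(p-2)\kappa^2=3-2\kappa-\kappa^2,&p\ge2.\end{cases}\tag{2}$$

We prove that it is attained for every $p>1$, and that it cannot be lowered for $p\le4$.

## 3. Performance analysis

### 3.1. Preliminaries

We use three known results.

**Gaussian kernels with a fixed center.** If $Z\sim\mathcal N(0,\Sigma)$, $h>0$ and $c$ is a fixed vector, then

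$$E\,e^{-\|Z-c\|^2/(2h)}=\det(I+\Sigma/h)^{-1/2}\exp\!\big(-\tfrac12c^\top(\Sigma+hI)^{-1}c\big).\tag{3}$$

This is a diagonal entry of the fixed-dictionary correlation matrix computed in [13, Sec. 3.2]. It extends to singular $\Sigma$ by continuity.

**The Ornstein–Uhlenbeck semigroup** [14]. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For $\rho\in[-1,1]$, write

$$\langle f,g\rangle_\rho=E\,f(X)g(Y),$$

where $X,Y$ are jointly Gaussian with law $\gamma$ and $EXY^\top=\rho I$. The semigroup $P_s$ generated by $\mathcal L=\Delta-x^\top\nabla$ satisfies $\int fP_sg\,d\gamma=\langle f,g\rangle_{e^{-s}}$. We have $\int f\mathcal Lg\,d\gamma=-\int\nabla f^\top\nabla g\,d\gamma$ and

$$\mathcal L\|\nabla\varphi\|^2-2\nabla\varphi^\top\nabla\mathcal L\varphi=2\|\nabla^2\varphi\|_F^2+2\|\nabla\varphi\|^2.\tag{4}$$

**The Föllmer drift** [15, 16]. Let $W$ be a Brownian motion on $[0,1]$. For every bounded path functional $\chi$ and bounded adapted drift $v$,

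$$\log Ee^{\chi(W)}\ge E\,\chi\Big(W+\int_0^\cdot v_t\,dt\Big)-\frac12\int_0^1E\|v_t\|^2dt.\tag{5}$$

We call the subtracted term the energy of $v$. Call a function *regular* if it is a positive constant plus a nonnegative smooth function of compact support. If a probability measure $\pi$ has a regular density with respect to $\gamma$, then there is a bounded martingale $u$, adapted to $W$, such that

$$W_1+\int_0^1u_t\,dt\sim\pi,\qquad\frac12\int_0^1E\|u_t\|^2dt=\mathrm{KL}(\pi\|\gamma).\tag{6}$$

### 3.2. Mean analysis

We first construct an unbiased pair. Replace the query $x$ and the key $y$ by the unit vectors

$$R^{-1}\big(x,\sqrt{R^2-\|x\|^2},0\big),\qquad R^{-1}\big(y,0,\sqrt{R^2-\|y\|^2}\big).$$

In this subsection and the next, $x,y$ denote these unit vectors and $\rho=x^\top y$. The target is then $e^{\lambda\rho}$. The *kernel* of a random pair $(F,G)$ is $EF(x)G(y)$, and kernels multiply when independent pairs are multiplied. Let $\xi$ denote a standard Gaussian vector, and set

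$$h=1/\lambda,\qquad b=1+h+\rho.$$

**Correction factors.** To cancel the determinant in (3), we need bounded positive pairs for the four kernels $(1+h\pm\rho)^{\pm1/2}$. We combine sine inversion, as in [17], with random products, as in [18]. Frullani's integral gives

$$\log(1+h-\rho)=\log(3-\rho)-\int_0^\infty e^{-v(1-\rho)}\,\frac{e^{-hv}-e^{-2v}}{v}\,dv.\tag{7}$$

The weight in this integral is nonnegative and has mass $\log(2/h)$. With $\phi$ uniform on $[0,2\pi]$,

$$e^{-v(1-\rho)}=2E\cos(\sqrt v\,\xi^\top x+\phi)\cos(\sqrt v\,\xi^\top y+\phi).$$

Next let $\vartheta=\frac2\pi\arcsin\rho=E\operatorname{sgn}(\xi^\top x)\operatorname{sgn}(\xi^\top y)$. Since $\sinh(\pi/2)<3$, the series

$$\log(3-\rho)=\log\big(3-\sin(\pi\vartheta/2)\big)=\sum_{n\ge0}c_n\vartheta^n$$

has radius of convergence larger than 1. Each $\vartheta^n$ is the kernel of a product of $n$ independent sign features.

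Sample one term of (7) in proportion to its absolute coefficient, and put the sign of the coefficient into one factor. For either choice of sign, this gives random functions $|\alpha|,|\alpha'|\le1$ with

$$\pm\tfrac12\log(1+h-\rho)=L\,E\alpha(x)\alpha'(y),\qquad L=\tfrac12\sum_n|c_n|+\log(2/h).$$

Multiplying both by a common random sign makes them centered. Take independent copies $(\alpha_j,\alpha_j')$ and an independent $J\sim\mathrm{Poisson}(4L)$. The pair

$$e^{3L/2}\prod_{j\le J}\frac{1+\alpha_j(x)}2,\qquad e^{3L/2}\prod_{j\le J}\frac{1+\alpha_j'(y)}2$$

has kernel

$$\exp\!\Big(3L+4L\Big(\frac{1+E\alpha(x)\alpha'(y)}4-1\Big)\Big)=(1+h-\rho)^{\pm1/2}.$$

Both members take values in $[0,C\lambda^{3/2}]$ and have constant mean $e^{-L/2}\le1$. Replacing $y$ by $-y$ gives the kernels $b^{\pm1/2}$.

**Atoms.** For a level $t\ge0$, apply the function

$$z\mapsto h^{-1/2}\exp\!\big(-(\xi^\top z-t\sqrt\lambda)^2/(2h)\big)$$

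to both $x$ and $y$. By (3) with $Z=(\xi^\top x,\xi^\top y)$, the kernel is $b^{-1/2}(1+h-\rho)^{-1/2}e^{-\lambda t^2/b}$. Multiply by independent correction pairs for $b^{1/2}$ and $(1+h-\rho)^{1/2}$. The resulting *atom* $(A_t,A_t')$ satisfies

$$\begin{gathered}EA_t(x)A_t'(y)=k_t:=e^{-\lambda t^2/b},\qquad0\le A_t,A_t'\le\Lambda:=C\lambda^{7/2},\\ EA_t(x)=EA_t'(y)=\mu_t\le e^{-\lambda t^2/(2(1+h))}.\end{gathered}\tag{8}$$

Here $\mu_t$ does not depend on $x$ or $y$, and we take $\Lambda\ge1$. With $w(t)=2e^{-\lambda}\cosh(2\lambda t)$, a Gaussian integral gives

$$\int_0^\infty w(t)k_t\,dt=e\sqrt{\pi b/\lambda}\;e^{\lambda\rho}.\tag{9}$$

**Splitting the high levels.** Sampling (9) directly gives large moments, because high-level atoms are rarely active and carry large weights. We replace each such atom by one outer atom times a sum of many inner atoms. This resembles the trees of spherical caps used in near-neighbor search [19]. The cross terms will be multiples of lower-level kernels, so they can be deducted from the lower-level weights.

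Set $t_*=9p$, $c_*=e^{-t_*^2-2}/(2t_*)$, and

$$(\sigma,\theta)=\begin{cases}(r,r),&p\le2,\\(1+\kappa,1),&p>2.\end{cases}$$

In both cases $1\le\theta\le\sigma\le\sqrt2$. For $\sigma<t\le t_*$, define

$$\nu(t)=(t-\sigma)(t+\sigma-2\theta)\ge0,\qquad N=N(t)=1+\lfloor c_*h\,e^{\lambda\nu(t)}\rfloor.$$

Draw $t$ with density $e^{-t}$ on $[0,\infty)$, and independently draw $a$ uniformly on $[\sigma-h,\sigma]$. If $\sigma<t\le t_*$, put $v=\sqrt{t^2-a^2}$ and use independent atoms to form

$$F_0=\frac{e^tw(t)}N\,A_a\sum_{i=1}^NA_v^{(i)},\qquad G_0=A_a'\sum_{i=1}^NA_v'^{(i)}.\tag{10}$$

Since $k_ak_v=k_t$, the kernel of this pair given $(t,a)$ is

$$e^tw(t)\big[k_t+(N-1)\mu_v^2k_a\big].\tag{11}$$

After averaging over $(t,a)$, the second term contributes $\int\tilde w(a)k_a\,da$, where

$$\tilde w(a)=\frac{\mathbf 1_{[\sigma-h,\sigma]}(a)}h\int_\sigma^{t_*}w(t)\,(N(t)-1)\,\mu_{\sqrt{t^2-a^2}}^2\,dt.$$

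For $t\notin(\sigma,t_*]$, we therefore take

$$F_0=e^t\big(w(t)-\tilde w(t)\big)A_t,\qquad G_0=A_t'.\tag{12}$$

The overall kernel of $(F_0,G_0)$ is then exactly (9).

It remains to check that $\tilde w\le w$. By (8), $\mu_v^2\le e^{v^2-\lambda v^2}\le e^{t_*^2-\lambda(t^2-\sigma^2)}$. Together with $w(t)\le2e^{\lambda(2t-1)}$, this gives

$$w(t)\,e^{\lambda\nu(t)}\mu_v^2\le2e^{t_*^2}\,e^{\lambda(2\sigma-1)}\,e^{-2\lambda(\theta-1)(t-\sigma)}.\tag{13}$$

By the choice of $c_*$, we get $\tilde w(a)\le e^{\lambda(2\sigma-1)-2}\le w(a)$ on $[\sigma-h,\sigma]$.

Finally, multiply $(F_0,G_0)$ by an independent correction pair for $b^{-1/2}$, and multiply the first member by $\sqrt\lambda/(e\sqrt\pi)$. Call the result $(F,G)$. By (9), we have proved the following.

**Theorem 1 (Unbiasedness).** *For every $p>1$, $d\ge1$ and $R\ge1$, the pair $(F,G)$ is nonnegative and exactly unbiased for the softmax kernel on $\mathcal B\times\mathcal B$.*

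### 3.3. Moment analysis

Write $\lesssim$ for an inequality up to a factor $C\lambda^C$. Since the last correction pair is bounded, it suffices to show that

$$e^{-p\lambda\rho}\,E\big(F_0(x)G_0(y)\big)^p\lesssim e^{\lambda(p-1)V(p)}.\tag{14}$$

From $\rho=b-1-h$ and $t^2/b+pb\ge2rt$, we obtain, for all $t\ge0$ and all $\rho$,

$$e^{\lambda(2t-1)}\,k_t\,e^{-p\lambda\rho}\le e^p\,e^{\lambda(p-1)(1-2\kappa t)}.\tag{15}$$

**Levels $t\le\sigma$.** By (8) and (12), the conditional $p$-th moment is $\lesssim w(t)^pk_t$. By (15), these levels contribute $\lesssim e^{2\lambda(p-1)\sigma(1-\kappa)}$ to (14). This is enough, because (2) gives

$$2\sigma(1-\kappa)\le V(p).\tag{16}$$

**Levels $t>t_*$.** Using $b\le3$, $\rho\ge-1$ and $t\ge9p$, their contribution is

$$\lesssim\int_{t_*}^\infty e^{(p-1)t+\lambda(2pt-t^2/3)}dt\le\int_{t_*}^\infty e^{-t}dt\le1.$$

**Levels $\sigma<t\le t_*$.** Condition on $(t,a)$. Let $S,S'$ be the two sums in (10), evaluated at $x$ and $y$. Expand one factor $SS'$ in $(SS')^p$. In the term indexed by $(i,j)$, bound atoms $i$ and $j$ by $\Lambda$ inside the remaining factor $(SS')^{p-1}$. Independence of the other atoms gives

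$$E(SS')^p\le E[SS']\cdot E\big[\big((2\Lambda+S)(2\Lambda+S')\big)^{p-1}\big].$$

For an integer $n$ we have $ES^n\le(N\mu_v+n\Lambda)^n$. Indeed, in the expansion of $S^n$, each successive index is either new or repeats an earlier one. The same bound holds for $S'$. Taking $n=\lceil2p\rceil$ and using Hölder's inequality,

$$E(SS')^p\le C(\Lambda+N\mu_v)^{2(p-1)}E[SS'].$$

By (8) and (11), the conditional version of the left side of (14) is therefore $\lesssim D^{p-1}Q$, where

$$D=w(t)\big(N^{-1}+N\mu_v^2\big),\qquad Q=w(t)\big(k_t+N\mu_v^2k_a\big)e^{-p\lambda\rho}.$$

We have $c_*he^{\lambda\nu}\le N\le2e^{\lambda\nu}$ and $\lambda|a-\sigma|\le1$. Hence (13) and (15) give

$$\begin{aligned}D&\lesssim e^{\lambda(2t-1-\nu(t))}+e^{\lambda(2\sigma-1)},\\ Q&\lesssim e^{\lambda(p-1)(1-2\kappa t)}+e^{-2\lambda(\theta-1)(t-\sigma)}\,e^{\lambda(p-1)(1-2\kappa\sigma)}.\end{aligned}$$

In particular $Q\lesssim e^{\lambda(p-1)(1-2\kappa\sigma)}$, so the second term of $D$ is covered by (16). For the first term, we compute the exponent of $D^{p-1}Q$ divided by $\lambda(p-1)$.

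- If $p\le2$, then $\theta-1=(p-1)\kappa$, and the two terms bounding $Q$ are equal. The exponent is
$$2t(1-\kappa)-(t-r)^2\le2r(1-\kappa)+(1-\kappa)^2=V(p).$$
- If $p>2$, then $\nu(t)=(t-1)^2-\kappa^2$. The exponent is at most
$$2t-\nu(t)-2\kappa\sigma=3-2\kappa-\kappa^2-(t-2)^2\le V(p).$$

This proves (14).

**Cost of one feature.** The sums in (10) can be exponentially long, but a product construction avoids this. Given $\delta>0$, choose $\lambda_0\ge1$ such that the pair above has $M_p\le e^{(V(p)+\delta)\lambda'}$ at every parameter $\lambda'\ge\lambda_0$. For $\lambda\ge\lambda_0$, multiply $n=\lfloor\lambda/\lambda_0\rfloor$ independent pairs with parameter $\lambda/n\in[\lambda_0,2\lambda_0]$. Both the kernels and the moments multiply.

Each factor uses a bounded number of atoms. Each atom or correction pair uses a bounded expected number of Gaussian projections, since $\sum n|c_n|<\infty$. We obtain the following result.

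**Theorem 2 (Upper bound).** *For every $p>1$, $d\ge1$ and $R\ge1$, the unbiased positive pair of Theorem 1 satisfies*

$$M_p\le CR^C\,e^{V(p)R^2}.$$

*For every $\delta>0$ and $R\ge R_0(p,\delta)$, there is also an unbiased positive pair with $M_p\le e^{(V(p)+\delta)R^2}$ that uses $O_{p,\delta}(R^2)$ Gaussian projections in expectation.*

### 3.4. Correlation analysis

The lower bounds rest on two inequalities for nonnegative $f,g\in L^p(\gamma)$. It suffices to prove them for regular $f,g$. Indeed, monotone convergence reduces them to bounded functions, and a bounded nonnegative function is an almost everywhere limit of uniformly bounded regular ones. Regularity justifies the differentiations and integrations by parts below.

**Moments of order $1<p<2$.** We vary an exponent along the semigroup, as in [20]. The derivative identities that we use are known from the study of entropic interpolations [21, 22], and we derive them for completeness.

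Normalize $\int f^pd\gamma=\int g^pd\gamma=1$. For $q\in[1/p,1]$, $T>0$ and $0\le s\le T$, put

$$Z(q,T)=\langle f^{pq},g^{pq}\rangle_{e^{-T}},\qquad\varphi_s=\log P_s(f^{pq}),\qquad\psi_s=\log P_{T-s}(g^{pq}).$$

Let $E_s$ be expectation under the probability measure $\pi_s=Z^{-1}e^{\varphi_s+\psi_s}\gamma$, and set

$$I(s)=E_s\|\nabla\varphi_s\|^2,\qquad J(s)=E_s\|\nabla\psi_s\|^2.$$

For a smooth family $\chi_s$, integration by parts gives

$$\frac d{ds}E_s\chi_s=E_s\big[\partial_s\chi_s-\mathcal L\chi_s-2\nabla\varphi_s^\top\nabla\chi_s\big].$$

Apply this to $\varphi_s$ and to $\|\nabla\varphi_s\|^2$, using $\partial_s\varphi_s=\mathcal L\varphi_s+\|\nabla\varphi_s\|^2$ and (4). Together with the time-reversed statements, this gives

$$\frac d{ds}E_s\varphi_s=-I,\qquad\frac d{ds}E_s\psi_s=J,\qquad I'\le-2I,\qquad J'\ge2J.\tag{17}$$

Also, $\mathcal E:=E_s[\nabla\varphi_s^\top\nabla\psi_s]=-\partial_T\log Z$ does not depend on $s$. We claim that

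$$\int_0^T(I+J)\,ds\ge2\mathcal E\sinh T.\tag{18}$$

This is clear if $\mathcal E\le0$. Otherwise $IJ\ge\mathcal E^2>0$ by Cauchy–Schwarz, so $I+J\ge2\mathcal E\cosh\zeta$ with $\zeta=\frac12\log(J/I)$. By (17), $\zeta'\ge2$. Hence $|\zeta(s)|\ge2|s-s_0|$ for some $s_0\in[0,T]$, and

$$\int_0^T\cosh\zeta\,ds\ge\tfrac12\big(\sinh(2s_0)+\sinh(2T-2s_0)\big)\ge\sinh T.$$

This proves (18).

Now put $\ell_f=E_0\log f^p$ and $\ell_g=E_T\log g^p$, so that $\partial_q\log Z=\ell_f+\ell_g$. The first two identities in (17) give

$$\begin{aligned}0\le\mathrm{KL}(\pi_0\|f^p\gamma)&=(q-1)\ell_f+q\ell_g-\log Z-\int_0^TJ\,ds,\\ 0\le\mathrm{KL}(\pi_T\|g^p\gamma)&=q\ell_f+(q-1)\ell_g-\log Z-\int_0^TI\,ds.\end{aligned}$$

Adding these and using (18),

$$(2q-1)\,\partial_q\log Z+2\sinh T\;\partial_T\log Z-2\log Z\ge0.\tag{19}$$

Fix $\eta\in(0,1)$ and follow the curve

$$\tanh(T/2)=(2q-1)\frac{1-\eta}{1+\eta}.$$

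On it, $dT/dq=2\sinh T/(2q-1)$. So (19) says that $(2q-1)^{-1}\log Z$ is nondecreasing in $q$. At $q=1$ we have $e^{-T}=\eta$. At $q=1/p$ we have $e^{-T}=(\eta+p-1)/(1+(p-1)\eta)$. Comparing the endpoints and removing the normalization gives the first inequality.

**Lemma 1 (Moments below two).** *Let $1<p<2$, $0<\eta<1$ and $\rho=\dfrac{\eta+p-1}{1+(p-1)\eta}$. All nonnegative $f,g\in L^p(\gamma)$ satisfy*

$$\langle f,g\rangle_\rho^{\,p}\le\langle f^p,g^p\rangle_\eta^{\,2-p}\,\langle f^p,g^p\rangle_0^{\,p-1}.$$

The limit $\eta=0$ is Gaussian hypercontractivity. A related monotonicity for general symmetric nonnegative matrices, without curvature or a varying exponent, was proved in [23].

**Moments of order $p>2$.** Here we compare a positive correlation with a negative one. Put

$$z=\langle f,g\rangle_1,\qquad\pi=z^{-1}fg\,\gamma,\qquad H=\mathrm{KL}(\pi\|\gamma).$$

Let $u$ be the drift in (6), and set $H_\tau=\frac12\int_0^\tau E\|u_t\|^2dt$. Since $u$ is a martingale, $H_\tau/\tau$ is nondecreasing. The vector $D_\tau=\int_0^\tau u_t\,dt$ satisfies

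$$E\,u_t^\top D_\tau=2H_\tau\quad(t\ge\tau),\qquad E\|D_\tau\|^2\le2\tau H_\tau,\tag{20}$$

by the martingale property and Cauchy–Schwarz, respectively.

Fix $\rho$ with $\tau=|\rho|\in(0,1)$, and take independent Brownian motions $B^0,B^1,B^2$. On $[0,\tau]$, let $W=B^0$ and $W'=\operatorname{sgn}(\rho)B^0$. After time $\tau$, let $W$ and $W'$ follow the increments of $B^1$ and $B^2$, respectively. Then $(W_1,W_1')$ has correlation $\rho$. Let $u,u'$ be the drifts (6) driven by $W,W'$, and define $D_\tau'$ from $u'$. When $\rho>0$, the two drifts agree on $[0,\tau]$.

Set $\beta=2/(1+\tau)$ if $\rho>0$, and $\beta=0$ if $\rho<0$. Give $B^0$ the drift $\beta u_t$ on $[0,\tau]$. On $(\tau,1]$, give $B^1$ and $B^2$ the drifts

$$u_t+\frac{1-\beta}{1-\tau}D_\tau,\qquad u_t'+\frac{1-\beta}{1-\tau}D_\tau'.$$

All other drifts are zero. For either sign of $\rho$, the endpoints move to $W_1+\int_0^1u_t\,dt$ and $W_1'+\int_0^1u_t'\,dt$. Each of these has law $\pi$. By (20), the total energy is at most

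$$2H+H_\tau\Big[\beta^2-2+4(1-\beta)+\frac{2\tau(1-\beta)^2}{1-\tau}\Big]=2H-\frac{2\operatorname{sgn}(\rho)}{1+\rho}H_\tau.$$

Apply (5) to $(B^0,B^1,B^2)$ with $\chi=q\log f(W_1)+q\log g(W_1')$. Since $\int\log(fg)\,d\pi=H+\log z$,

$$\log\langle f^q,g^q\rangle_\rho\ge q\log z+(q-2)H+\frac{2\rho}{1+\rho}\cdot\frac{H_{|\rho|}}{|\rho|}.\tag{21}$$

Suppose that $0<s\le\eta<1$ and $\frac s{1-s}=(p-2)\frac\eta{1+\eta}$. Take $p-2$ times (21) at $(q,\rho)=(1,\eta)$, and add (21) at $(q,\rho)=(p,-s)$. The terms in $H$ cancel, and the right side becomes

$$2(p-1)\log z+\frac{2s}{1-s}\Big(\frac{H_\eta}\eta-\frac{H_s}s\Big)\ge2(p-1)\log z.$$

This gives the second inequality. Its case $p=2$, $s=0$ is Cauchy–Schwarz.

**Lemma 2 (Moments above two).** *Let $p\ge2$, $0<\eta<1$ and $0\le s\le\eta$, with $\dfrac s{1-s}=(p-2)\dfrac\eta{1+\eta}$. All nonnegative $f,g\in L^p(\gamma)$ satisfy*

$$\langle f,g\rangle_1^{\,2(p-1)}\le\langle f,g\rangle_\eta^{\,p-2}\,\langle f^p,g^p\rangle_{-s}.$$

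### 3.5. Minimax analysis

Let $(\Phi,\Psi)$ be any positive feature map of size $m$ with $\mathrm{err}_p\le1/2$. Define

$$f_j(X)=\Phi_j(RX/\|X\|),\qquad g_j(Y)=\Psi_j(RY/\|Y\|).$$

For Gaussian vectors with correlation $\rho$, put $\hat\rho=X^\top Y/(\|X\|\|Y\|)$. Bernstein's inequality, applied to $X^\top Y$, $\|X\|^2$ and $\|Y\|^2$, gives

$$\Pr(|\hat\rho-\rho|>t)\le6e^{-dt^2/C}\qquad(0<t\le2).$$

For $t>2$ the probability is zero. Hence $Ee^{v(\hat\rho-\rho)}\le Ce^{Cv^2/d}$ for all real $v$. Jensen's inequality also gives $Ee^{\lambda(\hat\rho-\rho)}\ge1/Ee^{-\lambda(\hat\rho-\rho)}$.

At each pair of inputs, the estimate has mean at least half the kernel value, and $L^p$ norm at most $3/2$ times it. By positivity, $\sum_j(f_jg_j)^p\le(\sum_jf_jg_j)^p$. With $\Gamma=Ce^{C\lambda^2/d}$, we conclude that for all $\rho\in[-1,1]$ and $q\in\{1,p\}$,

$$E\sum_j\langle f_j,g_j\rangle_\rho\ge\Gamma^{-1}e^{\lambda\rho},\qquad E\sum_j\langle f_j^q,g_j^q\rangle_\rho\le\Gamma e^{q\lambda\rho}.\tag{22}$$

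Terms in which $f_j$ or $g_j$ vanishes almost everywhere contribute nothing. In all other terms, (22) at $\rho=0$ shows that $f_j,g_j\in L^p(\gamma)$ almost surely. We now apply Hölder's inequality to $E\sum_j$, which is integration against a measure of mass $m$.

**Case $1<p<2$.** Apply Lemma 1 with $\eta=\kappa$, for which $\rho=r-\kappa$. Then

$$\big(\Gamma^{-1}e^{\lambda\rho}\big)^p\le m^{p-1}\,E\sum_j\langle f_j,g_j\rangle_\rho^{\,p}\le m^{p-1}\big(\Gamma e^{p\lambda\kappa}\big)^{2-p}\,\Gamma^{p-1}.$$

Since $\rho-(2-p)\kappa=(p-1)\kappa^2(2r+3)$, it follows from (2) that

$$m\ge\Gamma^{-(p+1)/(p-1)}e^{V(p)\lambda}.$$

**Case $2\le p\le4$.** Take $\eta=\kappa$ and $s=(p-2)\kappa/r$. Then

$$\frac s{1-s}=\frac{p-2}{r+2}=(p-2)\frac\kappa{1+\kappa}.$$

The condition $s\le\kappa$ reads $p-2\le\sqrt p$, which holds because $p\le4$. Lemma 2 gives

$$\big(\Gamma^{-1}e^\lambda\big)^2\le m\,E\sum_j\langle f_j,g_j\rangle_1^2\le m\,\big(\Gamma e^{\lambda\kappa}\big)^{\frac{p-2}{p-1}}\big(\Gamma e^{-p\lambda s}\big)^{\frac1{p-1}}.$$

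Since $(p-2)\kappa-ps=-(p-1)(p-2)\kappa^2$, it follows that

$$m\ge\Gamma^{-3}e^{V(p)\lambda}.$$

Combining both cases with (1) and Theorem 2 proves the main result.

**Theorem 3 (Optimal number of positive features).** *For every $1<p\le4$ there is $C=C(p)$ such that, for all $d\ge1$, $R\ge1$ and $0<\varepsilon\le1/2$,*

$$C^{-1}\,e^{V(p)R^2-CR^4/d}\;\le\;m_p(d,R,\varepsilon)\;\le\;CR^C\,\varepsilon^{-\max\{2,\,p/(p-1)\}}\,e^{V(p)R^2}.$$

*The upper bound is attained by independent, exactly unbiased features. For fixed $\varepsilon$, the bounds match up to a polynomial in $R$ when $d\ge R^4$. Moreover, $R^{-2}\log m_p\to V(p)$ whenever $R\to\infty$ and $d/R^2\to\infty$.*

## 4. Examples

We illustrate Theorem 3 in two settings. The values below come from the formulas, not from simulation.

The first setting is scaled dot-product attention with head dimension $d$. Queries and keys have norm at most $\sqrt d$, and their inner product is divided by $\sqrt d$. Thus $R^2=\sqrt d$ and $R^4/d=1$. At fixed accuracy, the optimal number of positive features is $e^{V(p)\sqrt d}$ up to a polynomial in $d$. The exponents compare as follows.

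| Moment $p$ | 3/2 | 2 | 3 | 4 |
|---|---|---|---|---|
| Independent FAVOR+ features | 3 | 4 | 6 | 8 |
| Optimal positive features | 1.652 | 2 | 2.134 | 20/9 |

The second setting is the Gaussian kernel $e^{-\|x-y\|^2/2}$ on $\mathcal B$. It differs from the softmax kernel by a positive factor in $x$ and one in $y$, so the three theorems carry over unchanged. In particular, it has unbiased positive features with relative variance $R^{O(1)}e^{2R^2}$.

In both settings, the lower bound at $p=2$ also holds for square-integrable signed features. This follows from the standard fact that an operator of rank $m$ has squared trace at most $m$ times its squared Hilbert–Schmidt norm. The estimates behind (22) give expected trace at least $e^\lambda/\Gamma$ and expected squared norm at most $\Gamma$. For relative mean-square error with $d\ge R^4$, positivity therefore costs at most a polynomial factor in $R$.

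## 5. Conclusion and perspectives

We determined the exponent of the number of positive features needed to approximate the softmax kernel in relative $L^p$ error, for all $1<p\le4$. Exact unbiasedness and independent sampling do not change this exponent. For the variance, the optimal number is the square root of the number required by FAVOR+, up to a polynomial factor.

The gain is asymptotic. Our constants and polynomial factors are large, and we do not claim an improvement at the radii used in practice. The construction also needs to know $R$, and it uses different maps for queries and keys. For $p>4$ the upper bound remains valid, but our choice of parameters in Lemma 2 is no longer admissible, and we have not determined the optimal exponent. The regime $d=O(R^2)$ is also left open.
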